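# Momentum over lossy networks for partition-based optimization: a two-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resilient block Jacobi algorithm, agents exchange states and partial gradients, and cope with packet losses by holding the last values received. We ask how much momentum can speed up this protocol. Let $\kappa$ be the condition number and $p$ the loss probability. On quadratic costs, the best stationary linear update, with arbitrarily long memory, has a mean-square time constant of order
$$\frac{\sqrt\kappa+(p\kappa)^{2/3}}{1-p}.$$
The $(p\kappa)^{2/3}$ barrier appears with three agents, and persists if they know the Hessian and pool their registers. The matching algorithm works on every network. For fixed $p$, the exponent $2/3$ is also attained globally on smooth strongly convex costs. Periodic losses are worse: they force the exponent $1$. Finally, on quadratic costs with random losses, storing the momentum at the sender of each gradient restores the order $\sqrt\kappa/(1-p)$ without enlarging the packets.

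## 1 Introduction

Estimation in power grids and sensor networks often leads to a sum of costs, each involving the states of a few neighboring agents. The gradient with respect to one state then depends on states two hops away. The resilient block Jacobi (RBJ) algorithm of Todescato, Bof, Cavraro, Carli and Schenato [1] handles this with one-hop messages. States travel to the owner of each cost, partial gradients travel back, and every receiver holds the last value it obtained. One variable thus enters an update with several different delays, which places RBJ outside the partially asynchronous model of [2]. For small step sizes, [1] proves exponential convergence, locally for smooth costs and globally for quadratic ones. The rate is not quantified.

Estimation problems are often ill conditioned, so it is natural to add momentum. Results on delays suggest that this should work. Accelerated rates under bounded delays were obtained in [3, 4]. The closest work is that of Gürbüzbalaban, Rafi, Aybat and Bajwa [5], who show that a constant-parameter method retains the order $\sqrt\kappa$ under every fixed delay. They also find the order $\kappa^{2/3}$ for Nesterov's method with a one-step delay, but there one more parameter removes the obstruction. Algorithms for switching delays are designed numerically in [6], and ADMM variants tolerate random losses by using local proximal steps [7, 8]. To our knowledge, the best rate that momentum can achieve with held packets has not been determined.

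In this paper we determine it, up to absolute constants and uniformly in $\kappa$ and $p$, for quadratic costs and all stationary linear updates. Unlike fixed delays, random losses cannot be compensated by any number of parameters. Full acceleration survives exactly when $p=O(\kappa^{-1/4})$. The obstruction comes from the round trip that characterizes RBJ, as it requires the loss of a state and the loss of a gradient. We also treat nonquadratic costs and periodic losses, and show how a small change of protocol avoids the obstruction.

Several ingredients are borrowed. We view algorithms as linear feedback systems, as in [9], and erasures as multiplicative noise, as in [10]. Our first update is a quasi-hyperbolic momentum method [11]. The second combines the look-ahead of [4, 5] with a SAGA-type estimator [12], and its analysis uses a perturbed Lyapunov function [13]. Sender-side momentum buffers have been used in asynchronous training [14, 15]. What is new here is the proof that their location changes the exponent.

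Section 2 sets up the problem and Section 3 gives the example behind the lower bounds. Sections 4 and 5 treat momentum at the receiver and at the sender. Section 6 concludes, and the proofs are in the appendices.

### 1.1 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm, $f^+$ for $f(t+1)$, and $\mathbb E_t$ for expectation given the losses before slot $t$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Given a weight $\theta>1$ and a horizon $\tau\le\infty$, we set
$$\|f\|^2=\sum_{t=0}^{\tau}\theta^t\,\mathbb E|f(t)|^2 .$$

We use three classical facts.

**(F1)** Let $F$ be convex with 1-Lipschitz gradient and $\min F=F(0)=0$. Then $\langle\nabla F(y),y\rangle\ge F(y)+\frac12|\nabla F(y)|^2$ and $|\nabla F(y)|^2\le2F(y)$. Consequently $F(y+e)\le2F(y)+|e|^2$.

**(F2)** (Chebyshev.) A polynomial $P$ of degree at most $t$ with $P(0)=1$ satisfies $\max_{[l,kl]}|P|\ge\big(\frac{\sqrt k-1}{\sqrt k+1}\big)^t$ for $l>0$ and $k>1$.

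**(F3)** If $f$ is holomorphic on $|\zeta-1|<r$, vanishes at $1$ and omits $[m,\infty)$ with $m>0$, then $|f'(1)|\le4m/r$. This is the Schwarz lemma applied through the Koebe map.

## 2 Problem formulation

Agents $1,\dots,N$ communicate over a bidirected graph. Agent $j$ owns a state $x_j$ and a cost $J_j$, which depends only on the states in its closed neighborhood $\mathcal N_j^+$. The goal is to find the minimizer $x^*$ of $J=\sum_jJ_j$. A *pair* $(j,i)$ always means that $J_j$ depends on $x_i$.

**Assumption 1 (Conditioning).** There are matrices $\Lambda_{ji}\succ0$, one per pair, such that $J_j$ and $\frac12\sum_ix_i^\top\Lambda_{ji}x_i-J_j$ are convex for every $j$. Moreover, $J-\frac\mu2\sum_ix_i^\top D_ix_i$ is convex, where $D_i=\sum_j\Lambda_{ji}\succ0$ and $\mu=1/\kappa\le1$.

**Remark 2 (Block Jacobi scaling).** Suppose the costs are convex quadratics and $\nabla^2J\succ0$. Let $\ell=\max_j|\mathcal N_j^+|$, and let $\ell_i$ count the costs depending on $x_i$. One may take $\Lambda_{ji}=\ell\,\nabla^2_{ii}J_j+(\ell/\ell_i)\nabla^2_{ii}J$. Then $D_i=2\ell\,\nabla^2_{ii}J$ is a multiple of the preconditioner of [1], and $\kappa$ is at most $2\ell$ times the preconditioned condition number.

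For each pair, agent $j$ stores a copy $\widehat x_i^{(j)}$ of $x_i$, and agent $i$ stores a copy $\widehat\rho_j^{(i)}$ of $\nabla_iJ_j$. In each slot, an agent sends its state and the partial gradients of its cost, evaluated at its copies. It then overwrites the registers for which a packet has arrived, and updates its state.

We rescale $x_i$ to $D_i^{1/2}x_i$ and put
$$y_{ji}=\Lambda_{ji}^{1/2}\widehat x_i^{(j)},\quad r_{ji}=\Lambda_{ji}^{-1/2}\widehat\rho_j^{(i)},\quad (Sx)_{ji}=\Lambda_{ji}^{1/2}D_i^{-1/2}x_i,\quad F(y)=\sum_jJ_j\big(\{\Lambda_{ji}^{-1/2}y_{ji}\}_i\big).$$
Then $S^\top S=I$, the function $F$ is convex with 1-Lipschitz gradient, and $J(x)=F(Sx)$ is $\mu$-strongly convex.

Let $\gamma_j^{(i)}(t)$ indicate that $i$ receives the packet of $j$ in slot $t$. The protocol reads
$$y^+=y+\Gamma(Sx-y),\qquad g=\nabla F(y),\qquad r^+=r+\Gamma'(g-r),\qquad R=S^\top r. \tag{1}$$
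The diagonal matrices $\Gamma(t)$ and $\Gamma'(t)$ multiply block $(j,i)$ by $\gamma_i^{(j)}(t)$ and $\gamma_j^{(i)}(t)$, respectively. The block $R_i$ is the stale gradient available to agent $i$. All variables start at zero.

**Assumption 3 (Random losses).** For $i\ne j$, the indicators are independent across links and slots, and equal $0$ with probability $p\in[0,1)$. We put $q=1-p$ and $\gamma_i^{(i)}\equiv q$.

The last convention is a design choice: an agent smooths its own data so that they lag like the data it receives. In [1], $\gamma_i^{(i)}\equiv1$. Our lower bounds hold under either convention, because their example has no pair $(i,i)$.

**Definition 4 (Stationary linear method and rate).** A *stationary linear method* is a rule
$$x(t)=\sum_{k=0}^tK_{t-k}R(k), \tag{2}$$
with real coefficients that may depend on $\kappa$ and $p$. An algorithm has *rate* $\sigma\in(0,1)$ on a class of problems if
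$$\mathbb E|x(t)-x^*|^2\le C(1-\sigma)^tZ^2,\qquad Z^2=|x^*|^2+|\nabla F(Sx^*)|^2,$$
with one constant $C$ for the whole class. We call $1/\sigma$ its time constant. Let $\sigma^*(\kappa,p)$ be the supremum of the rates of methods (2) on the class of all quadratic problems, on all networks, that satisfy Assumption 1.

**Remark 5 (Scope).** The choice $K_k=-\epsilon$ is the RBJ update with a fixed preconditioner. The class also contains heavy ball, Nesterov's method and the recursion of [5]. It excludes time-varying rules, such as freezing all states during agreed frames, and rules that react to individual arrivals.

We will use the register errors and the associated noises
$$w=Sx-y,\qquad d=g-r,\qquad a=(\Gamma-qI)w,\qquad n=(\Gamma'-qI)d.$$
Both noises are martingale differences, with $\mathbb E_t|a|^2\le pq|w|^2$ and $\mathbb E_t|n|^2\le pq|d|^2$. From (1),
$$y^+=py+qSx+a,\qquad r^+=pr+qg+n, \tag{3}$$
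$$w^+=(I-\Gamma)w+S(x^+-x),\qquad d^+=(I-\Gamma')d+g^+-g. \tag{4}$$

## 3 Motivating example: localization through a common sensor

Agents 1 and 2 own scalar positions and have no costs. Both are linked to agent 3, which has no state. Agent 3 measures their relative position accurately and their absolute positions poorly. Up to a constant, its least-squares cost is
$$J_3(x)=\tfrac12(x-x^*)^\top H_\lambda(x-x^*),\qquad H_\lambda=\begin{bmatrix}\frac12&\lambda-\frac12\\ \lambda-\frac12&\frac12\end{bmatrix},\qquad\mu\le\lambda\le\tfrac12. \tag{5}$$
The eigenvalues are $\lambda$, along $(1,1)$, and $1-\lambda$, along $(1,-1)$. Assumption 1 holds with $\Lambda_{31}=\Lambda_{32}=1$, so $S=I$.

The following heuristic, for $\lambda=\mu$ and $p\le1/2$, explains the exponent. Suppose that $x$ moves along $(1,1)$ at speed $v$. A lost state misaligns the two copies and creates a gradient spike of size $v$. If a gradient is then lost, the spike reaches agents 1 and 2 unequally, which leaves an impulse of size $v$ along $(1,1)$. Such double losses have frequency of order $p^2$.

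An exact linear method must answer a unit impulse in that direction with a displacement whose sum over time is of order $\kappa$. Doing so within $1/\sigma$ slots makes the squared speeds sum to at least order $\kappa^2\sigma^3$. This motion creates new impulses, so stability requires $p^2\kappa^2\sigma^3\lesssim1$. Appendix A gives the proof.

## 4 Momentum at the receiver

We consider two distributed methods of the form (2). The *receiver momentum* (RM) algorithm is
$$m^+=(1-\delta)m+R^+,\qquad x^+=x-\epsilon\big(R^++(\omega-\delta)m\big). \tag{6}$$
For a small constant $c$ and a parameter $\chi\in[\mu,1]$, it uses
$$\epsilon=cq,\qquad\omega=\chi\epsilon,\qquad\delta=\epsilon\sqrt{\chi\mu}. \tag{7}$$
For nonquadratic costs we use the *look-ahead* algorithm
$$G=\frac{R^+-pR}{q},\qquad v^+=(1-\delta)v-\alpha G,\qquad\xi^+=\xi+v-3\alpha G,\qquad x=\xi+\frac vq. \tag{8}$$

### 4.1 Theoretical analysis

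The first result allows matrix coefficients tailored to the Hessian. It therefore covers even a centralized Newton iteration fed by the same registers.

**Theorem 6 (The two-thirds barrier).** *Let Assumption 3 hold with $p\kappa\ge12$, and consider (5) with $\lambda=\mu$. Let the $K_k$ in (2) be arbitrary $2\times2$ matrices. If $\mathbb E|x(t)-x^*|^2=O((1-\sigma)^t)$ for every $x^*$, then*
$$\sigma\le5q\,(p\kappa)^{-2/3}.$$

**Theorem 7 (Optimal rate on quadratic costs).** *Under Assumption 3, for all $\kappa\ge24$ and $0\le p<1$,*
$$\sigma^*(\kappa,p)\asymp\frac{1-p}{\sqrt\kappa+(p\kappa)^{2/3}}.$$
*The RM algorithm attains this order with a small absolute constant $c$ and $\chi=\min\{1,(p^4\kappa)^{-1/3}\}$.*

**Theorem 8 (Global convergence on general costs).** *Let Assumptions 1 and 3 hold. There are constants $c,c',C>0$, depending only on $p$, such that (8) with $\alpha=c\kappa^{-1/3}$ and $\delta=c\kappa^{-2/3}$ satisfies*
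$$\mathbb E|x(t)-x^*|^2\le C\kappa\,(1-c'\kappa^{-2/3})^tZ^2.$$

By Theorem 6, this exponent is optimal within (2) for every fixed $p\in(0,1)$. The constants do not depend on the dimension or the network.

The analysis in [1] assumes only that every link delivers at least once in each window of fixed length. Under that assumption alone, no method (2) is accelerated.

**Theorem 9 (No acceleration under periodic losses).** *Let $\kappa\ge24$ and let $T\ge2$ be even. There are two $T$-periodic loss patterns for (5), in which every link delivers once per period, with the following property. If a stationary linear method satisfies $|x(t)-x^*|^2=O((1-\sigma)^t)$ under both patterns, for $x^*=(1,1)$ and all $\lambda\in[\mu,\frac12]$, then $\sigma\le70/(T\kappa)$.*

## 5 Momentum at the sender

In the RM algorithm, every impulse caused by a lost gradient enters the momentum buffer and stays there for about $1/\delta$ slots. This suggests placing the buffer before the link.

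In the *sender momentum* (SM) algorithm, agent $j$ keeps one buffer $m_{ji}$ per pair and sends a filtered gradient in place of the gradient:
$$m^+=(1-\delta)m+g,\qquad r^+=r+\Gamma'\big(g+(\omega-\delta)m-r\big),\qquad x^+=x-\epsilon R^+. \tag{9}$$
The packets keep their size, and the receiver performs the plain RBJ update. For equal parameters, RM and SM have the same trajectory when $p=0$. On quadratic costs they have the same mean trajectory for every $p$. Their second moments differ enough to change the exponent.

**Theorem 10 (Full acceleration of the SM algorithm).** *Let Assumptions 1 and 3 hold with quadratic costs. Use (7) with $\chi=1$ and a small absolute constant $c$. Then the SM algorithm has rate $c(1-p)/(8\sqrt\kappa)$.*

## 6 Conclusions

For stationary linear updates over the RBJ protocol, the optimal exponent of $\kappa$ is $1/2$ without losses and $2/3$ at every fixed positive loss probability. Under worst-case periodic losses it is at least $1$. On quadratic costs with random losses, moving the momentum to the sender restores $1/2$. We have not determined whether sender momentum achieves this on nonquadratic costs or with unequal loss probabilities, nor the sharp dependence on $p$ in Theorem 8.

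## Appendix A. Proof of Theorem 6

Write $H=H_\mu$ and let $e_1,e_2$ be the coordinate vectors. Since $\kappa\ge12$, we have $|He_i|^2\ge2/5$ and $|H^{-1}e_i|^2\ge\kappa^2/2$.

Fix $x^*\ne0$ and $0<\vartheta<\min\{\sigma,q\}$. Take $\theta=1/(1-\vartheta)$ and $\tau=\infty$. The identity
$$\mathbb E|y^+-x^*|^2=p\,\mathbb E|y-x^*|^2+q\,\mathbb E|x-x^*|^2$$
and the hypothesis give $\|w\|<\infty$. Also $\|w\|>0$, since otherwise $x=y=0$ at all times. We bound from below the two gains in the loop $d\to w\to d$.

*From gradient errors to state errors.* Equations (2) and (3) form a time-invariant linear system with inputs $a$ and $n-qHx^*$. Let $X_k$, $Y_k$ and $W_k=X_k-Y_k$ be the impulse responses from the second input to $x$, $y$ and $w$. Then
$$Y_{k+1}-Y_k=qW_k,\qquad\mathbb Ex(t)=-q\sum_{k\le t}X_kHx^*.$$
The mean converges exponentially to $x^*$ for every $x^*$. Hence $X_k$ decays exponentially and $\sum_kX_k=-H^{-1}/q$. The same holds for $Y_k$, because $Y_0=0$ and $Y_{k+1}=pY_k+qX_k$. Summation by parts gives
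$$\sum_k(k+1)W_k=H^{-1}/q^2.$$
Since $\sum_k(k+1)^2\theta^{-k}\le2/\vartheta^3$, the Cauchy–Schwarz inequality yields
$$\sum_k\theta^k|W_ke_i|^2\ge\frac{\vartheta^3\kappa^2}{4q^4}.$$
The scalar variables $a_i(t)$ and $n_i(t)$ are centered and pairwise uncorrelated, because they are martingale differences and the four links are independent. Moreover $\|n\|^2=pq\|d\|^2$. Therefore
$$\|w\|^2\ge\frac{\vartheta^3\kappa^2}{4q^4}\|n\|^2=\frac{\vartheta^3\kappa^2p}{4q^3}\|d\|^2. \tag{10}$$
In particular, $\|d\|<\infty$.

*From state errors to gradient errors.* By (4), $H\Gamma w=d^+-(I-\Gamma')d$. Let $A$ be the event $\Gamma(t)\ne0$. It is independent of the past and has probability at most $2q$. We have
$$|H\Gamma w|^2\le2\cdot\mathbf 1_A\big(|d^+|^2+|d|^2\big).$$
With probability $p^4$ all four packets are lost, in which case $A$ fails and $d^+=d$. Thus $\mathbb E\,\mathbf 1_A|d^+|^2\le\mathbb E|d^+|^2-p^4\mathbb E|d|^2$. Summing with weights $\theta^t$,
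$$\|H\Gamma w\|^2\le2(1-p^4+2q)\|d\|^2\le12q\|d\|^2.$$
On the other hand, the conditional variance of $H\Gamma w$ is $pq\sum_i|He_i|^2w_i^2\ge\frac25pq|w|^2$. Hence
$$\|d\|^2\ge\frac p{30}\|w\|^2. \tag{11}$$

*Conclusion.* Inequalities (10) and (11) give $\vartheta^3\le120\,q^3/(p\kappa)^2$. Therefore $\min\{\sigma,q\}\le5q(p\kappa)^{-2/3}$. The right side is smaller than $q$ when $p\kappa\ge12$, so it bounds $\sigma$. ∎

## Appendix B. Proofs of Theorems 7 and 10

We use the parameters (7) with $c\le1/4$, so that $\delta\le\omega\le\epsilon\le q/4$ and $\delta^2=\epsilon\omega\mu$. Put $\rho=1-\delta/8$ and $\theta=\rho^{-2}$, and fix a finite horizon $\tau$. Constants hidden in $\lesssim$ do not depend on $c$ or $\tau$.

**Lemma 11 (Register errors).** *Let $f$ be determined by the past losses and satisfy $f^+=(I-B)f+j+k$, where $B$ is $\Gamma$, $\Gamma'$ or $qI$, and $\mathbb E_tj=0$. Then*
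$$\mathbb E_t|f^+|^2\le(1-\tfrac q4)|f|^2+4\,\mathbb E_t|j|^2+\tfrac5q\,\mathbb E_t|k|^2, \tag{12}$$
$$\|f\|^2\lesssim\frac{|f(0)|^2+\|j\|^2}{q}+\frac{\|k\|^2}{q^2}. \tag{13}$$

*Proof.* Separating the conditional mean,
$$\mathbb E_t|(I-B)f+j|^2\le(p^2+\tfrac32pq)|f|^2+3\mathbb E_t|j|^2\le(1-\tfrac q2)|f|^2+3\mathbb E_t|j|^2.$$
The inequality $|f'+k|^2\le(1+\frac q4)|f'|^2+(1+\frac4q)|k|^2$ gives (12). Summing with weights, and using $\theta^{-1}\ge1-q/8$, gives (13). ∎

For $z\in\mathbb C$ and $h\in[\mu,1]$, define
$$s=z-1,\quad\varphi=\frac q{z-p},\quad b=\delta+\epsilon h,\quad\Omega^2=\epsilon\omega h,\quad\Delta_h=s(s+\delta)+\epsilon h(s+\omega)z\varphi^2.$$
Let $\operatorname{av}$ denote the average over the circle $|z|=\rho$.

**Lemma 12 (Mean dynamics).** *If $c$ is small enough, then $|\Delta_h|\gtrsim\delta^2$ on $|z|\ge\rho$, and for $\nu\in\{\delta,\omega\}$,*
$$I_h(\nu):=\operatorname{av}\frac{(|s|^2+\Omega^2)\,|s+\nu|^2\,|\varphi|^2}{|\Delta_h|^2}\lesssim q+\frac{\nu^2}b.$$
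*In particular, $I_h(\delta)\lesssim q$, $\;hI_h(\omega)\lesssim q$ and $I_h(\omega)\lesssim q+\omega^2/\delta$.*

*Proof.* Let $\Delta^\circ=s^2+bs+\Omega^2$ have roots $s_1,s_2$, and put $z_i=1+s_i$. The parameters satisfy $b\le\frac12$, $\Omega\le\epsilon$ and $\delta b/2\le\Omega^2\le\omega b$. We first show that
$$b|s|\lesssim|\Delta^\circ|\ \text{ on }|z|\ge\rho,\qquad\operatorname{av}\frac{|s|^2+\Omega^2}{|\Delta^\circ|^2}\lesssim\frac1b. \tag{14}$$
We use $\operatorname{av}|z-z_i|^{-2}=(\rho^2-|z_i|^2)^{-1}$ for $|z_i|<\rho$.

Suppose $b\le2\Omega$. Then $|s_i|=\Omega$ and $|z_i|^2=1-b+\Omega^2\le1-b/2$, so $\rho-|z_i|\ge b/8$. The number $M=\max_i|z-z_i|$ is at least $b/8$, and also at least $|s_1-s_2|/2\ge\Omega-b/2$. Hence $\Omega\le5M$ and $|s|\le6M$. Thus $(|s|+\Omega)/|\Delta^\circ|\le11/\min_i|z-z_i|$, which gives (14).

Suppose $b>2\Omega$. The roots are real, with $-b\le s_2\le-b/2$ and $|s_2|\ge|s_1|\ge\Omega^2/b\ge\delta/2$. So $\rho-|z_i|\ge\frac34|s_i|$ and $|s|\lesssim|z-z_1|$. It follows that
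$$\frac{|s|}{|\Delta^\circ|}\lesssim\frac1{|z-z_2|},\qquad\operatorname{av}\frac{\Omega^2}{|\Delta^\circ|^2}\lesssim\frac{\Omega^2}{b^2|s_1|}\le\frac1b,$$
which again gives (14).

In both cases $|\Delta^\circ|\gtrsim\delta^2$. Treating $|s|\le2\Omega$ and $|s|>2\Omega$ separately, (14) also gives
$$|s|^2\lesssim|\Delta^\circ|+\Omega|s|. \tag{15}$$

On $|z|\ge\rho$ we have $|z-p|\ge q/2$, so $|\varphi|\le2$ and $|\varphi-1|\le2|s|/q$. Since $z\varphi-1=p(\varphi-1)$, we get $|z\varphi^2-1|\le6|s|/q$. By (14) and (15),
$$|\Delta_h-\Delta^\circ|\lesssim ch\big(|s|^2+\omega|s|\big)\lesssim c\big(|\Delta^\circ|+\epsilon h|s|\big)\lesssim c|\Delta^\circ|.$$
Thus $|\Delta_h|\ge|\Delta^\circ|/2$ for small $c$.

Finally, (15) gives $(|s|+\Omega)|s+\nu|\lesssim|\Delta^\circ|+(\Omega+\nu)(|s|+\Omega)$. Hence
$$I_h(\nu)\lesssim\operatorname{av}|\varphi|^2+(\Omega^2+\nu^2)/b\lesssim q+\nu^2/b.\qquad∎$$

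*The closed loop.* Let $Q=\nabla^2F$ and $H=S^\top QS$. Then $0\preceq Q\preceq I$, $\;\mu I\preceq H\preceq I$ and $S^\top Q^2S\preceq H$.

Put $g^*=\nabla F(Sx^*)$, so that $S^\top g^*=0$. Both algorithms have an equilibrium with $x=x^*$ and $y=Sx^*$. There $(r,m)=(g^*,0)$ for RM and $(r,m)=(\omega g^*/\delta,\,g^*/\delta)$ for SM. From now on all variables are deviations from this equilibrium. For SM, the error $d$, and with it $n$, is defined using the transmitted message: $d=g+(\omega-\delta)m-r$. We write $Z_0$ for any quantity bounded by $C(\kappa,p,c)Z^2$.

The momentum filter has transfer function $(s+\omega)/(s+\delta)$. Eliminating $y$, $r$ and $m$, and using $\epsilon/q=c$, we obtain
$$x=x_{\rm free}-c\,z\varphi\,\Delta_H^{-1}\big[(s+\omega)\varphi\,S^\top Qa+(s+\nu)S^\top n\big], \tag{16}$$
with $\nu=\omega$ for RM and $\nu=\delta$ for SM. Here $\Delta_H$ is $\Delta_h$ with $H$ in place of $h$, and $x_{\rm free}$ is the response to the initial deviation. The poles of its transform lie among $p$, $1-\delta$ and the zeros of $\det\Delta_H$. By Lemma 12 they are inside $|z|<\rho$, and the transform is bounded by $C(\kappa,p,c)Z$ on $|z|=\rho$.

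Let $u=x^+-x$ and
$$\mathcal W=\|u\|^2+\epsilon\omega\|H^{1/2}x\|^2,\qquad\mathcal U=\|H^{1/2}u\|^2\le\mathcal W.$$
For a martingale difference sequence $f$ and a deterministic causal kernel $L_k$, orthogonality gives
$$\|L*f\|^2\le\lambda_{\max}\Big(\sum_k\theta^kL_k^\top L_k\Big)\|f\|^2.$$
We apply this to (16), diagonalize $H$ and use Parseval's identity. Since $S^\top Q^2S\preceq H$, the squared gains from $a$ and $n$ to $\mathcal W$ are $\lesssim c^2\sup_hhI_h(\omega)$ and $\lesssim c^2\sup_hI_h(\nu)$. For $\mathcal U$, each supremum contains one more factor $h$. Lemma 12 gives
$$\mathcal W\lesssim Z_0+c^2q\|a\|^2+c^2\sup_hI_h(\nu)\,\|n\|^2,\qquad\mathcal U\lesssim Z_0+c^2q\big(\|a\|^2+\|n\|^2\big). \tag{17}$$
Moreover, (4) and (13) give
$$\|w\|^2\lesssim Z_0+\mathcal W/q^2,\qquad\|a\|^2\lesssim Z_0+p\mathcal W/q. \tag{18}$$
It remains to bound $n$.

*Receiver momentum.* We have
$$(Qw)^+=pQw-Qa+QSu,\qquad d^+=(I-\Gamma')d+Qa+qQw.$$
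Since $\|QSu\|^2\le\mathcal U$, two applications of (13) give $\|d\|^2\lesssim Z_0+(\mathcal U+p\mathcal W)/q^2$. Hence
$$\|n\|^2\lesssim Z_0+\frac pq(\mathcal U+p\mathcal W). \tag{19}$$
Insert (18) and (19) in the second bound of (17), using $\mathcal U\le\mathcal W$ on the right. This gives $\mathcal U\lesssim Z_0+p\mathcal W$, so (19) improves to $\|n\|^2\lesssim Z_0+p^2\mathcal W/q$.

The choice of $\chi$ in Theorem 7 ensures $p^2\omega^2/\delta=\epsilon p^2\chi^{3/2}\kappa^{1/2}\le q$. The first bound of (17) therefore becomes
$$\mathcal W\lesssim Z_0+c^2\mathcal W. \tag{20}$$

*Sender momentum.* Now $\omega=\epsilon$ and
$$d^+=(I-\Gamma')d+Qa+qQw+(\omega-\delta)(g-\delta m).$$
Convexity gives $|\delta m^+|^2\le(1-\delta)|\delta m|^2+\delta|g|^2$. As $\theta^{-1}\ge1-\delta/4$, this implies $\|\delta m\|^2\lesssim Z_0+\|g\|^2$.

Also $g=Q(Sx-w)$, so $\|g\|\le\|H^{1/2}x\|+\|w\|$, and (18) gives $\epsilon^2\|g\|^2\lesssim Z_0+\mathcal W$. By (13), $\|d\|^2\lesssim Z_0+\mathcal W/q^2$, whence $\|n\|^2\lesssim Z_0+\mathcal W/q$. Since $I_h(\delta)\lesssim q$, we again obtain (20).

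*Attained rates.* The quantity $\mathcal W$ is finite because $\tau$ is. For a small absolute constant $c$, (20) bounds it by $C(\kappa,p)Z^2$, uniformly in $\tau$. Since $\epsilon\omega\mu\,\theta^\tau\,\mathbb E|x(\tau)|^2\le\mathcal W$, both algorithms have rate $\delta/8$. For SM this is Theorem 10. For RM,
$$\delta=cq\min\{\kappa^{-1/2},(p\kappa)^{-2/3}\},$$
which is the order claimed in Theorem 7.

*Optimality.* In (5), let $x^*$ be an eigenvector. Its eigenvalue $h$ can be any number in $[\mu,1-\mu]$. Taking means in (2) and (3) gives $\mathbb Ex(t)-x^*=-P_t(h)x^*$, where $\deg P_t\le t$ and $P_t(0)=1$. By (F2) and Jensen's inequality,
$$\sigma^*\le4/\sqrt{\kappa-1}.$$
If $p\kappa<12$, then $q>1/2$ and this bound suffices. If $p\kappa\ge12$ and $p\le1/2$, we combine it with Theorem 6. If $p>1/2$, then $(p\kappa)^{2/3}\ge\sqrt\kappa$ and Theorem 6 suffices. This proves Theorem 7. ∎

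## Appendix C. Proof of Theorem 8

Here $C$ and $O(\cdot)$ involve constants depending only on $p$. We translate $x^*$ to $0$, subtract from $F$ its tangent plane at $Sx^*$, and subtract $\nabla F(Sx^*)$ from $r$. The recursions are unchanged, and (F1) applies to $F$ and $J$.

Put $e=y-S\xi$ and $\bar g=S^\top g$. By (3) and (8),
$$\mathbb E_tG=\bar g,\qquad\mathbb E_t|G|^2\le|\bar g|^2+C|d|^2,\qquad e^+=(I-\Gamma)e+(\Gamma/q-I)Sv+3\alpha SG. \tag{21}$$

We first correct the cost for the losses that would occur at constant velocity. Given $(\xi,v,e)$ and independent copies $\Gamma_k$ of $\Gamma$, define
$$\xi_k=\xi+kv,\qquad e_0=e,\qquad e_{k+1}=(I-\Gamma_k)e_k+(\Gamma_k/q-I)Sv,\qquad y_k=S\xi_k+e_k,$$
$$\Phi(\xi,v,e)=F(y_0-Sv)+\sum_{k\ge0}T_k,\qquad T_k=\mathbb E\big[F(y_{k+1}-Sv)-F(y_k)\big].$$

**Lemma 13 (Corrected cost).** *The function $\Phi$ is well defined and continuously differentiable, and:*

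1. *the gradient of $\Phi-J(\xi-v)$ with respect to $(\xi,v,e)$ is $O(|v|+|e|)$;*
2. *$|\Phi-J(\xi-v)|\le C|v|(|v|+|e|)$;*
3. *$\mathbb E\,\Phi(\xi_1,v,e_1)-\Phi(\xi,v,e)\le\langle\nabla F(y_0),Sv\rangle$.*

*Proof.* Write $e_k=\Pi_ke+B_kSv$, where $\Pi_k=(I-\Gamma_{k-1})\cdots(I-\Gamma_0)$. For every fixed vector $f$,
$$\mathbb E\Pi_k=p^kI,\qquad\mathbb E|\Pi_kf|^2\le p^k|f|^2,\qquad\mathbb E|B_kf|^2\le C|f|^2.$$
The last bound follows from the second by summing a geometric series.

Insert one more independent step $\widetilde\Gamma$ at the beginning. This shows that $e_{k+1}$ has the law of $e_k+\Pi_k\eta$, where $\eta=-\widetilde\Gamma e+(\widetilde\Gamma/q-I)Sv$. Hence $T_k=\mathbb E[F(y_k+\Pi_k\eta)-F(y_k)]$.

Denote by a dot the derivative along a unit direction $(\dot\xi,\dot v,\dot e)$. Then
$$\dot T_k=\mathbb E\langle\nabla F(y_k+\Pi_k\eta)-\nabla F(y_k),\dot y_k\rangle+\mathbb E\langle\nabla F(y_k+\Pi_k\eta),\Pi_k\dot\eta\rangle.$$
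With $L=|v|+|e|$, the following bounds hold in root mean square:
$$\Pi_k\eta=O(p^{k/2}L),\quad\Pi_k\dot\eta=O(p^{k/2}),\quad\dot y_k=O(k+1),\quad y_k+\Pi_k\eta-(y_0-Sv)=O((k+1)L).$$
Since $\nabla F$ is 1-Lipschitz and $\mathbb E\Pi_k\dot\eta=-qp^k\dot e$, the Cauchy–Schwarz inequality gives
$$\dot T_k=-qp^k\langle\nabla F(y_0-Sv),\dot e\rangle+O\big((k+1)p^{k/2}L\big).$$
The derivatives are thus locally uniformly summable. Each $T_k$ vanishes at the origin, so $\Phi$ is well defined and continuously differentiable.

On summing, the terms in $\dot e$ cancel against the one coming from $F(y_0-Sv)$. What remains is
$$\dot\Phi=\langle\nabla F(S(\xi-v)+e),\,S(\dot\xi-\dot v)\rangle+O(L),$$
which proves item 1.

At $v=0$ the series telescopes to $\Phi=\lim_k\mathbb EF(y_k)=J(\xi)$. Integrating item 1 from $0$ to $v$ proves item 2. By the Markov property, the left side of item 3 equals $F(y_0)-F(y_0-Sv)$, and convexity concludes. ∎

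We now prove the theorem. The parameters satisfy $\delta\le\alpha\le c$, $\;\alpha^2=c\delta$ and $\delta^2\le\alpha\mu$. Put $\Sigma=|v|^2+|e|^2+|d|^2$.

*Potential energy.* Take $\Gamma_0=\Gamma(t)$. The true next state is $(\xi_1,v,e_1)+\pi$, where
$$\pi=(-3\alpha G,\;-\delta v-\alpha G,\;3\alpha SG),\qquad|\pi|\le C\alpha(|G|+|v|).$$
We have $\xi_1-v=\xi$, $\;|e_1|\le C(|v|+|e|)$ and $|\nabla J(\xi)-\bar g|\le|e|$. Item 1 of Lemma 13 gives
$$\Phi^+-\Phi(\xi_1,v,e_1)\le\langle\bar g,\,\delta v-2\alpha G\rangle+C(|v|+|e|+|\pi|)|\pi|.$$
For small $c$, the last term is at most $\frac\alpha2|G|^2+C\alpha\Sigma$. By item 3 and (21),
$$\mathbb E_t\Phi^+-\Phi\le(1+\delta)\langle\bar g,v\rangle-\tfrac32\alpha|\bar g|^2+C\alpha\Sigma. \tag{22}$$

*Kinetic energy.* Let $\alpha'=\alpha(1+3\delta)\le3\alpha$, so that $(v+\delta\xi)^+=v+\delta\xi-\alpha'G$. Define
$$\Psi=\frac{|v|^2}{4\alpha}+\frac{|v+\delta\xi|^2}{4\alpha'}.$$
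Expanding the squares,
$$\mathbb E_t\Psi^+-\Psi\le-\frac\delta{4\alpha}|v|^2-\Big(1-\frac\delta2\Big)\langle\bar g,v\rangle-\frac\delta2\langle\bar g,\xi\rangle+\alpha|\bar g|^2+C\alpha\Sigma. \tag{23}$$
The inner products in (22) and (23) add up to $-\frac\delta2\langle\bar g,\xi-3v\rangle$. By (F1),
$$\langle\bar g,\xi-3v\rangle=\langle g,y\rangle-\langle g,e+3Sv\rangle\ge F(y)-C\Sigma\ge\tfrac12J(\xi)-C\Sigma.$$
So, for some $C_0$ depending only on $p$,
$$\mathbb E_t(\Phi+\Psi)^+-(\Phi+\Psi)\le-\frac\delta{4\alpha}|v|^2-\frac\delta4J(\xi)-\frac\alpha2|\bar g|^2+C_0\alpha\Sigma. \tag{24}$$

*Register errors.* Since $|g^+-g|\le|Sv/q-e|$, inequality (12) applied to (21) and (4) gives
$$\mathbb E_t|e^+|^2\le(1-\tfrac q4)|e|^2+C|v|^2+C\alpha^2(|\bar g|^2+|d|^2),$$
$$\mathbb E_t|d^+|^2\le(1-\tfrac q4)|d|^2+C(|v|^2+|e|^2).$$
Choose first $M_2\ge1$ and then $M_1$ large, depending only on $p$. The function $\Theta=M_1|e|^2+M_2|d|^2$ then satisfies
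$$\mathbb E_t\Theta^+-\Theta\le-(C_0+2)(|e|^2+|d|^2)+C|v|^2+C\alpha^2(|\bar g|^2+|d|^2). \tag{25}$$

*Conclusion.* Let
$$V=\Phi+\Psi+\alpha\Theta,\qquad\mathcal E=|v|^2/\alpha+J(\xi)+\alpha(|e|^2+|d|^2).$$
We have $C|v||e|\le|v|^2/(16\alpha)+4C^2\alpha|e|^2$ and $\delta^2|\xi|^2/\alpha\le2J(\xi)$. Together with (F1) and item 2 of Lemma 13, these give $\mathcal E/8\le V\le C\mathcal E$, provided $M_1$ is large and $c$ is small.

With $M_1,M_2$ fixed, add (24) and $\alpha$ times (25), and use $\alpha|v|^2=c\delta|v|^2/\alpha$. For small $c$,
$$\mathbb E_tV^+-V\le-\tfrac\delta8\mathcal E\le-\tfrac\delta CV.$$
Finally, $V(0)\le CZ^2$ and $|x|^2\le C\kappa\,\mathcal E$. This proves the theorem. ∎

## Appendix D. Proof of Theorem 9

The last step adapts the conformal mapping argument used for gain margins [16].

*The two patterns.* Put $h=T/2$. In the *staggered* pattern, agent 1 is assigned the even indices $k\ge0$ and agent 2 the odd ones. For each of its indices, an agent's state is delivered in slot $kh$, and its gradient is delivered in slot $kh+1$. All other packets are lost. In the *aligned* pattern, both agents follow the schedule of agent 1, and $x_1=x_2$ by symmetry.

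Let $u_k$ and $\varrho_k$ be the state and gradient delivered at index $k$, with $u_{-1}=0$. Then
$$\varrho_k=\tfrac12u_k+(\lambda-\tfrac12)u_{k-1}-\lambda\quad\text{(staggered)},\qquad\varrho_k=\lambda u_k-\lambda\quad\text{(aligned, $k$ even)}.$$
Each gradient is held for $T$ slots. In both patterns, (2) therefore gives
$$u_k=\sum_{1\le m\le k/2}c_m\varrho_{k-2m},\qquad c_m=\sum_{j=2}^{T+1}K_{mT-j},$$
where $K_{-1}=0$.

*Generating functions.* Let $\mathcal C=\sum_mc_m\zeta^{2m}$ and $U=\sum_ku_k\zeta^k$, the latter summed over even $k$ in the aligned case. Set
$$V=(1-\zeta)U,\quad P=\tfrac{1-\zeta}2+\lambda\zeta\quad\text{(staggered)},\qquad V=(1-\zeta^2)U,\quad P=\lambda\quad\text{(aligned)}.$$
In both cases $V=\mathcal C\,(PV-\lambda)$ as formal power series.

By hypothesis, $u_k-1=O(r_1^{-k})$ with $r_1=(1-\sigma)^{-T/4}$. So $V$ is holomorphic on $|\zeta|<r_1$ and $V(1)=1$. In particular $\mathcal C\ne0$, and
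$$\psi:=1/\mathcal C=P-\lambda/V$$
is meromorphic on that disc. It depends on neither $\lambda$ nor the pattern. It vanishes at $1$, and it never equals $P$, because $V$ has no poles.

*Omitted values.* Let $r_0=\min\{1,r_1-1\}$. On $|\zeta-1|<r_0$, both functions
$$\psi_1=\psi,\qquad\psi_2=\frac{\psi-(1-\zeta)/2}{\zeta}$$
vanish at $1$ and omit $[\mu,\frac12]$. Hence $\psi_i/(1-2\psi_i)$ is holomorphic and omits $[\frac1{\kappa-2},\infty)$. By (F3),
$$|\psi_i'(1)|\le\frac4{(\kappa-2)r_0}.$$
But $\psi_2'(1)-\psi_1'(1)=\frac12$, so $r_0\le16/(\kappa-2)<1$. Thus $\sigma T/4\le r_1-1\le16/(\kappa-2)$. For $\kappa\ge24$ this gives $\sigma\le70/(T\kappa)$. ∎
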